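# Unconditional Optimality and Efficiency of Learning Automata with 3-state Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A β-type learning automaton gives each action an estimator that sees only the responses to that action. In every trial each estimator draws one of $m$ ordered states, and the best state determines the action. Hara et al. showed that two states give optimality when a preset threshold separates the best action from the others. We determine how many states are needed without such a condition, when ties are resolved by letting the tied estimators draw again. With three states, one automaton is optimal with probability one in every Q-model environment and attains the Lai–Robbins and Burnetas–Katehakis regret bound, including its constant. With two states, optimality is possible, but even polylogarithmic regret is not. If ties are resolved by lot, no finite number of states gives optimality.

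## 1 Introduction

A basic question in reinforcement learning is how simple a learner can be without learning more slowly. Learning automata (LA) have served as a model for this question since Tsetlin's work [1].

The β-type LA of Hara and Abe [2] has a particularly simple structure. Each action has its own estimator, the estimators exchange no data, and none of them knows the time. Hara, Kanayama, Watanabe, Kato and Kamaya [3] reduced each estimator to two states and proved conditional optimality. Their condition is that a threshold fixed by the design lies between the means of the two best actions. This leaves open whether the condition can be removed, and whether a small number of states forces slow learning.

Bandit theory provides results on both sides. Thompson sampling [4] has the β-type structure with a continuum of states. It attains the regret lower bound of [5], [6] for binary responses [7] and for finitely many responses [8]. With finitely many misspecified hypotheses, it can suffer linear regret [9]. Gore and Kalyanakrishnan [10] recently proved that polylogarithmic regret is impossible if each action has an index that depends on its own history and is recomputed only when the action is selected. Their theorem does not cover estimators that draw afresh in every trial. To our knowledge, no β-type automaton with a fixed finite number of states was known to have logarithmic regret in all environments.

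In this study we show that three states are necessary and sufficient, for any number of actions. Ties are resolved by a *playoff*, in which the tied estimators draw again. The results are as follows.

| Tie rule and number of states | Optimal in every environment | Logarithmic regret in every environment |
|---|---|---|
| Lot, any finite $m$ | Impossible | Not decided here |
| Playoff, $m=2$ | Possible | Impossible |
| Playoff, $m=3$ | Possible | Attained by the same automaton, with the best constant |

We borrow several ideas. The confidence bound (3) is that of [6], [11]. As in [7], the analysis first shows that the best action is selected polynomially often. The playoff is a form of leader election by coin tossing [12]. The lower bound for two states combines the exponential compression of time used in [10] with sums of reciprocal weights, familiar from Rubin's treatment of urns [13].

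## 2 Learning Automaton

**(1) Random Environment**

There are $r\ge2$ actions and a finite response set $X$ with $\{0,1\}\subseteq X\subseteq[0,1]$. We treat responses as rewards, which reverses the penalty convention of [3]. Action $i$ has an unknown distribution $f_i$ on $X$, with mean $\mu_i=\mu(f_i)$. Exactly one action, the optimal one, has the largest mean $\mu^*$. This is the Q-model. The P-model is the case of Bernoulli responses.

We generate the responses in advance as independent variables $x_{i,1},x_{i,2},\dots$ with law $f_i$. The $n$-th selection of action $i$ returns $x_{i,n}$. Let $p_{i,n}$ be the empirical distribution of its first $n$ responses.

**(2) Learning Automaton**

At trial $t=1,2,\dots$ the automaton selects an action $\alpha(t)$ with probabilities $\phi_i(t)$ determined by the earlier trials. Let $N_i(t)$ be the number of selections of $i$ in the first $t$ trials. We call $N_i(t-1)$ the *count* of $i$ at trial $t$.

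Let $\mathcal F_t$ be generated by all the $x_{i,n}$ and by $\alpha(1),\dots,\alpha(t)$. Then $\Pr[\alpha(t)=i\mid\mathcal F_{t-1}]=\phi_i(t)$.

**(3) Performance**

The regret is $\mathrm{Reg}(T)=\sum_i(\mu^*-\mu_i)E[N_i(T)]$. Let $D$ be the Kullback–Leibler divergence. For a non-optimal action $i$, put
$$K_i=\min\{D(f_i,f): f\text{ a distribution on }X,\ \mu(f)\ge\mu^*\}\in(0,\infty].$$
Any rule whose regret is $o(T^a)$ for all $a>0$ in every environment satisfies $\liminf_T E[N_i(T)]/\log T\ge1/K_i$ [5], [6].

**Definition 2.1.** An automaton is *optimal* in an environment if $\phi_i(t)\to1$ almost surely for the optimal action $i$.

**Definition 2.2.** An automaton is *efficient* in an environment if every non-optimal action $i$ satisfies
$$\limsup_{T\to\infty}\frac{E[N_i(T)]}{\log T}\le\frac1{K_i}.\tag{1}$$

## 3 β-Type Learning Automaton with 3-state Estimators

An *$m$-state estimator* assigns to each finite sequence of responses a probability vector $\lambda$, with positive entries, on the states $1<\dots<m$. It need not use Bayes' rule. A *β-type automaton* has one estimator for each action and operates as follows.

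**Step 0:** Each estimator starts from the empty sequence.

**Step 1:** The estimators draw states independently. The action with the highest state is selected. Ties are resolved in one of two ways.

- *Lot:* one of the tied actions is selected uniformly at random.
- *Playoff:* the tied estimators draw again from the same vectors. Those with the highest state remain, and this is repeated until one is left.

**Step 2:** The selected action's estimator receives the response. The others do not change. Go to Step 1.

Equivalently, in a playoff each estimator draws an infinite i.i.d. sequence of states, and the lexicographically largest sequence wins.

We now define the automaton $\mathcal A_3$. It uses playoffs, and all its estimators follow the same rule. Their states are called low, middle and high, and have probabilities
$$\lambda=\Big(\frac{1-b}{w},\ 1-\frac1w,\ \frac bw\Big),\qquad w\ge2,\quad 0<b\le\tfrac12.\tag{2}$$
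We call $w$ the *weight*. For integers $j\ge1$ and for $\theta\in[0,1]$, put
$$Z_j=e^{\sqrt j},\qquad J(n)=\min\{j:Z_j\ge\log n\},\qquad W(n)=e^{2J(n)},\qquad \psi(j,\theta)=2j-j^{1-\theta/4}.$$
The function $\psi$ is positive and nondecreasing in both arguments.

Suppose an estimator has received $n\ge n_0$ responses, with empirical distribution $p$. The *level* $j$ is *present* if $\log n\le Z_j\le n\log n$. For each present level, define
$$\theta_j=\max\{\mu(f):nD(p,f)\le Z_j\},\qquad R_j=e^{\psi(j,\theta_j)},\tag{3}$$
$$g_j=\text{the largest power of 2 not exceeding }\ \frac{n}{\log^3n}\min\Big\{1,\frac{R_j}{W(n)}\Big\}.\tag{4}$$
The count $n$ is a *gate of level $j$* if $j$ is present and $n\equiv j\pmod{g_j}$. The estimator uses
$$(w,b)=\begin{cases}(2,\ 1/2)&\text{if }n<n_0,\\ \big(\max\{R_j,W(n)\},\ e^{-Z_j}\big)&\text{at a gate of level }j,\\ (n^2,\ 1/\log n)&\text{otherwise.}\end{cases}\tag{5}$$

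Present levels are at most $4\log^2n$, and $W(n)=n^{o(1)}$. We choose the absolute constant $n_0\ge16$ so that, for $n\ge n_0$, we have $W(n)\le n^2$ and every $g_j$ exceeds $4\log^2 n$. The moduli are powers of 2, so a count is a gate of at most one level. For all $n\ge n_0$,
$$w\ge W(n),\qquad b\le1/\log n.\tag{6}$$

Informally, a gate of level $j$ is a guess that the time is about $e^{Z_j}$. A guess that is too small expires, because the high state releases the action after about $e^{Z_j}$ trials. A guess that is much too large has a large weight and is also passed. At nearly correct guesses, the playoff compares confidence bounds. The third state thus replaces the missing clock. The floor $W(n)$ makes the action probabilities converge, and the spacing (4) compensates for this floor.

## 4 Optimality and Efficiency

The following theorems hold for every $r\ge2$.

**Theorem 4.1.** The automaton $\mathcal A_3$ is optimal and efficient in every Q-model environment.

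**Theorem 4.2.** Consider β-type automata with 2-state estimators and playoffs.

(a) One of them is optimal in every Q-model environment.

(b) For each of them, there is a P-model environment in which the regret is not $O((\log T)^a)$ for any $a$.

**Theorem 4.3.** If ties are resolved by lot and $m$ is finite, no β-type automaton is optimal in every P-model environment.

The negative statements allow different actions to have different estimators.

**Lemma 4.1.** There is a constant $C_r$ such that, in a playoff among vectors of the form (2), for all $i\ne l$,
$$\frac{b_i}{C_r}\le\phi_i\le b_i+C_r\,\frac{w_i}{w_l}\max\Big\{1,\frac{w_i}{w_l}\Big\}^{r-2}\phi_l.\tag{7}$$

**[Proof of Lemma 4.1]**

Let $Y_k$ be the position of the first non-middle state in the sequence of action $k$, and call that state its *signal*. The variable $Y_k$ is geometric with mean $w_k$. The signal is high with probability $b_k$, independently of $Y_k$. Put $\Pi_i=\prod_{k}\min\{1,w_i/w_k\}$.

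Action $i$ wins if its signal is high and all the others are low. Hence $\phi_i\ge2^{1-r}b_i$.

It also wins if all the other signals are low and $Y_k\le\lfloor w_i\rfloor<Y_i$ for all $k\ne i$. We have $\Pr[Y_i>\lfloor w_i\rfloor]\ge\frac14$ and $\Pr[Y_k\le\lfloor w_i\rfloor]\ge\frac14\min\{1,w_i/w_k\}$. Hence $\phi_i\ge8^{-r}\Pi_i$.

If its signal is low, action $i$ can win only if $Y_k\le Y_i$ for all $k$. Therefore
$$\phi_i\le b_i+E\prod_{k\ne i}\min\{1,Y_i/w_k\}\le b_i+\Pi_i\,E\big[\max\{1,Y_i/w_i\}^{r-1}\big].$$
The last expectation is bounded in terms of $r$, since $\Pr[Y_i>yw_i]\le e^{1-y}$.

Finally, in $\Pi_i/\Pi_l$ the factors $k=i$ and $k=l$ together give $w_i/w_l$. Every other factor is at most $\max\{1,w_i/w_l\}$. Combining this with $\Pi_l\le8^r\phi_l$ proves (7). ∎

**Lemma 4.2.** Let $i\ne l$. Suppose $u_t,v_t\in[0,1]$ and $z_t\ge0$ are $\mathcal F_{t-1}$-measurable and satisfy $u_t\phi_i(t)\le\frac14v_t\phi_l(t)+z_t$. Then
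$$\exp\sum_{s\le t}\big(u_s1_{\{\alpha(s)=i\}}-v_s1_{\{\alpha(s)=l\}}-2z_s\big)$$
is a supermartingale.

**[Proof of Lemma 4.2]**

On $[0,1]$ we have $e^u\le1+2u$ and $e^{-v}\le1-v/2$. The conditional mean of the $t$-th factor is therefore at most $e^{-2z_t}(1+2u_t\phi_i-v_t\phi_l/2)\le e^{-2z_t}(1+2z_t)\le1$. ∎

Until the end of the proof of Theorem 4.1, fix an environment and label its optimal action 1. Fix $0<\delta<\frac14\min_{i\ne1}(\mu_1-\mu_i)$, and let $\varepsilon=\delta/4$. Constants, and the meaning of "large $j$", may depend on the environment and on $\delta$. Put
$$T_j=\lfloor e^{Z_j}\rfloor,\qquad h_j=j^{1-(\mu_1-\delta)/4},\qquad H_j=j^{1-(\mu_1-2\delta)/4}.$$
We will repeatedly use
$$\log Z_j=\sqrt j=o(h_j),\qquad h_j=o(H_j),\qquad H_j\le j,\qquad Z_{j+1}-Z_j\sim \frac{Z_j}{2\sqrt j}.$$

For $i\ne1$, let
$$K_i(\delta)=\min\{D(p,f):\|p-f_i\|_1\le\delta,\ \mu(f)\ge\mu_1-2\delta\}\in(0,\infty).$$
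Compactness and lower semicontinuity of $D$ give $K_i(\delta)\to K_i$ as $\delta\to0$. By (3), action $i$ at count $n$ satisfies
$$\theta_k<\mu_1-2\delta\qquad\text{if }\ \|p_{i,n}-f_i\|_1\le\delta\ \text{ and }\ n>Z_k/K_i(\delta).\tag{8}$$

**Definition 4.1.** Let $G_j\in\mathcal F_0$ be the event that

- $\|p_{i,n}-f_i\|_1\le\delta$ for all $i$ and all $n\ge Z_j^2$, and
- $nD(p_{1,n},f_1)\le(1+\varepsilon)Z_j$ for all $1\le n<Z_j^2$.

**Lemma 4.3.** For large $j$, $\Pr[G_j^c]\le T_j^{-1-\varepsilon/2}$. On $G_j$, action 1 has the following properties.

(a) At count $n$, we have $\theta_k\ge\mu_1-\delta$ whenever $n\ge Z_j^2$ or $Z_k\ge(1-3\varepsilon)Z_j$.

(b) At most $e^{2h_j}$ of its counts $n\le T_{j+1}$ are gates.

**[Proof of Lemma 4.3]**

The method of types [14] gives $\Pr[nD(p_{1,n},f_1)>y]\le(n+1)^{|X|}e^{-y}$. Together with Hoeffding's inequality, this yields
$$\Pr[G_j^c]\le O(e^{-cZ_j^2})+(Z_j^2+1)^{|X|+1}e^{-(1+\varepsilon)Z_j}$$
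for some $c>0$, which proves the first claim.

(a) If $n\ge Z_j^2$, then $\theta_k\ge\mu(p_{1,n})\ge\mu_1-\delta$. Otherwise take $f=(1-\delta)f_1+\delta p_{1,n}$. Its mean is at least $\mu_1-\delta$, and convexity gives
$$nD(p_{1,n},f)\le(1-4\varepsilon)(1+\varepsilon)Z_j\le(1-3\varepsilon)Z_j.$$

(b) Let $Z_j^2\le n\le T_{j+1}$. Every present level $k$ is at least $J(n)$, and $J(n)\le j+1$. So (a) gives $R_k/W(n)\ge e^{-h_{J(n)}}\ge e^{-h_{j+1}}$.

For such counts in a dyadic interval $[y,2y)$, all moduli are therefore at least $ye^{-h_{j+1}}/(2Z_{j+1}^3)$. The gates of one level are congruent modulo the smallest of their moduli. The interval thus contains at most $1+2Z_{j+1}^3e^{h_{j+1}}$ of them.

There are $O(Z_j)$ intervals and $O(Z_j^2)$ levels. The total number of gates is at most $Z_j^2+O(Z_j^6e^{h_j})\le e^{2h_j}$. ∎

The next lemma shows that the optimal action is not starved.

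**Lemma 4.4.** Let $A_j=G_j\cap\{N_1(T_j)\ge T_j^\varepsilon\}$. Then $\sum_jT_{j+1}\Pr[A_j^c]<\infty$.

**[Proof of Lemma 4.4]**

Write $T,h,H$ for $T_j,h_j,H_j$, with $j$ large. Since $T_{j+1}=T^{1+o(1)}$, it suffices to prove $\Pr[G_j\setminus A_j]=O(T^{-2})$.

Call a count $n\le T$ of action 1 *slow* if its parameter $b$ is less than $e^{-(1-3\varepsilon)Z_j}$. A slow count is a gate whose level $k$ satisfies $Z_k>(1-3\varepsilon)Z_j$, so that $k\ge j-O(\sqrt j)$. On $G_j$, Lemma 4.3(a) shows that its weight is at least $e^{2j-2h}$.

We exclude two unlikely events. First, at a count that is not slow, (7) gives $\phi_1\ge cT^{-1+3\varepsilon}$. Hence, outside an event of probability $O(T^{-2})$,
$$\text{action 1 stays at each non-slow count below }T^\varepsilon\text{ for at most }T^{1-2\varepsilon}\text{ trials.}\tag{9}$$

Second, for $i\ne1$ call a trial *$i$-contested* if action 1 is at a gate of weight at least $e^{2j-2h}$, while $w_i\le e^{2j}$ and $b_i\le1/T$. At such a trial, (7) gives
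$$\phi_i\le1/T+C_re^{2(r-1)h}\phi_1.$$
We may therefore apply Lemma 4.2 with $l=1$ and $z_t=1/T$. Take $u_t=e^{-2rh}$ at $i$-contested trials and $v_t=1$ when action 1 is at a gate, both being zero otherwise. By Markov's inequality, outside an event of probability $T^{-2}$,
$$\sum_{t\le T}u_t1_{\{\alpha(t)=i\}}\le\sum_{t\le T}v_t1_{\{\alpha(t)=1\}}+2+2\log T.$$
On $G_j$ the right side is at most $2e^{2h}$, by Lemma 4.3(b). In that case,
$$i\text{ is selected in at most }2e^{(2r+2)h}\text{ of the }i\text{-contested trials up to }T.\tag{10}$$

Now suppose that $G_j$ and (9) hold, that (10) holds for all $i\neq1$, and that $N_1(T)<T^\varepsilon$. We derive a contradiction.

Some $i\ne1$ has $N_i(T)\ge T/r$. At its counts $n\in[T/(2r),T/r)$, level $j$ is present and $J(n)=j$. By (8), $R_j\le e^{2j-H}$ at these counts.

Let $g$ be the largest power of 2 not exceeding $Te^{-H}$. All the moduli $g_j$ in this range divide $g$. Hence every $n\equiv j\pmod g$ in the range is a gate with $w_i=e^{2j}$ and $b_i\le1/T$. Mark the selections of $i$ at these counts. There are at least $T/(2rg)-1$ marked selections, and any two are at least $g$ trials apart.

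Marked selections made while action 1 is at a slow count are bounded by (10). The trials in which action 1 is at a non-slow count form at most $e^{2h}+1$ intervals. By (9), their total length is at most $2T^{1-\varepsilon}$. An interval of length $\ell$ contains at most $1+\ell/g$ marked selections. Thus
$$\frac{T}{2rg}-1\le2e^{(2r+2)h}+e^{2h}+1+\frac{2T^{1-\varepsilon}}g.$$
This is false for large $j$, because $T/g\ge e^H$ and $h=o(H)$. ∎

Once the optimal action has a large count, the gates stop the other actions.

**Lemma 4.5.** Fix $i\ne1$. There are constants $C$ and $j_0$ with the following property. Let $j\ge j_0$, and let $\nu>Z_{j+2}/K_i(\delta)$ be an $\mathcal F_0$-measurable integer such that $\|p_{i,n}-f_i\|_1\le\delta$ for all $n\ge\nu$. Put $V(t)=\max\{N_i(t),\nu\}$. Then, on $A_j$,
$$E[V(T_{j+1})\mid\mathcal F_{T_j}]\le e^{Cj^{-3/2}}\,V(T_j).\tag{11}$$

**[Proof of Lemma 4.5]**

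We may assume $\nu<T_{j+1}$. Write $h=h_j$, $H=H_j$, $k=j+2$ and $\rho=e^{2j+4-H}$.

For large $j$, level $k$ is present at every count $n\in[\nu,2T_{j+1}]$ of action $i$, and (8) gives $R_k\le\rho$ there. Define
$$\xi(n)=\frac2{\log^3n}\min\Big\{1,\frac{\rho}{W(n)}\Big\}\le1.$$
Let $\nu\le n\le T_{j+1}$. At all counts in $[n,2n]$, the modulus $g_k$ is at most $n\xi(n)$. These moduli all divide the largest power of 2 not exceeding $n\xi(n)$. Hence there is a gate of level $k$ in $(n,ne^{\xi(n)}]$.

For $T_j<t\le T_{j+1}$, set $u_t=\xi(n)$ if action $i$ is at a gate $n\ge\nu$ of level $k$, and $u_t=0$ otherwise. Following the successive gates of level $k$ after $V(T_j)$ gives
$$\log\frac{V(T_{j+1})}{V(T_j)}\le\frac2{\log^3\nu}+U,\qquad U=\sum_{T_j<t\le T_{j+1}}u_t1_{\{\alpha(t)=i\}}.\tag{12}$$
The first term on the right is $O(j^{-3/2})$.

When $u_t>0$, we have $w_i\le\max\{\rho,W(n)\}$. Consequently $u_tw_i\le\rho$ and $w_i\le e^{2j+4}$.

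On $A_j$, the count of action 1 stays in $[T_j^\varepsilon,T_{j+1}]$ during these trials. By (6), $w_1\ge e^{2j-O(\sqrt j)}$. For large $j$, (7) therefore gives
$$u_t\phi_i(t)\le z_t+\tfrac14v_t\phi_1(t),\qquad z_t=e^{-Z_k},\quad v_t=\frac{e^h\rho}{w_1},$$
where $w_1$ is the current weight of action 1.

By (5) and Lemma 4.3(b), the sum of $1/w_1$ over all counts in $[T_j^\varepsilon,T_{j+1}]$ is at most
$$2T_j^{-\varepsilon}+e^{2h}e^{-2j+O(\sqrt j)}\le e^{-2j+3h}.$$
So each $v_t$, and also the sum $\sum_t v_t1_{\{\alpha(t)=1\}}$, is at most $e^{4h+4-H}\le j^{-2}$. Moreover, $\sum_t z_t\le e^{Z_{j+1}-Z_{j+2}}\le j^{-2}$.

Lemma 4.2, started at time $T_j$, now gives $E[e^U\mid\mathcal F_{T_j}]\le e^{3j^{-2}}$ on $A_j$. With (12), this proves (11). ∎

**[Proof of Theorem 4.1]**

*Efficiency.* Fix $i\ne1$. Let $\nu_i$ be the least positive integer such that $\|p_{i,n}-f_i\|_1\le\delta$ for all $n\ge\nu_i$. Hoeffding's inequality gives $E[\nu_i]<\infty$.

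For large $T$, choose $L$ with $T_{L-1}<T\le T_L$, and put
$$\nu=\max\{\nu_i,\ \lfloor Z_{L+1}/K_i(\delta)\rfloor+1\}.$$
Lemma 4.5 applies for $j_0\le j<L$. Since always $V(T_{j+1})\le V(T_j)+T_{j+1}$, it gives
$$E[V(T_{j+1})]\le e^{Cj^{-3/2}}E[V(T_j)]+T_{j+1}\Pr[A_j^c].$$
Iterating from any fixed $j_1\ge j_0$ and using Lemma 4.4, we obtain
$$E[N_i(T)]\le\exp\Big(C\sum_{j\ge j_1}j^{-3/2}\Big)\Big(\frac{Z_{L+1}}{K_i(\delta)}+T_{j_1}+O(1)\Big).$$
Here $Z_{L+1}/\log T\to1$. Letting $T\to\infty$, then $j_1\to\infty$, and then $\delta\to0$ proves (1).

*Optimality.* We now know that $E[N_i(T_j)]=O(Z_j)$ for $i\ne1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $N_i(T_j)\le j^2Z_j$ for all $i\ne1$ and all large $j$.

Consider a trial $T_{j-1}<t\le T_j$ for such a $j$. The count of action 1 is at least $T_{j-1}/2$, so $w_1\ge e^{2j-2}$ by (6).

An action $i\ne1$ has count $n\le j^2Z_j$, so its present levels are at most $j+O(\sqrt j\log j)$. Also, $n^2$ and $W(n)$ are at most $e^{O(\sqrt j)}$. Using $R_k\le e^{\psi(k,1)}$ in (5), we get
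$$w_i\le\exp\big(2j-j^{3/4}+O(\sqrt j\log j)\big).$$
Thus $w_i/w_1\to0$.

The lower bound in (7) implies that every action is selected infinitely often, almost surely. Hence $b_i\to0$ by (6). The upper bound in (7) now gives $\phi_i(t)\to0$ for all $i\ne1$. ∎

**[Proof of Theorem 4.2]**

In this proof, $w_i$ denotes the odds of the higher of the two states. The sequence of action $i$ beats that of action $l$ with probability $w_i/(w_i+w_l)$. Hence
$$\phi_i\le\frac{w_i}{w_i+w_l}\qquad(l\ne i).\tag{13}$$

(a) We use a local version of slowly cooled Boltzmann exploration [15]. After $n$ responses with average $\bar x$, let the odds be $(\log(n+3))^{\bar x}$, with initial odds 1.

The first round of the playoff alone gives $\phi_i(t)\ge\frac12(1+\log(t+2))^{1-r}$. By Azuma's inequality and Borel–Cantelli, almost surely $N_i(t)\ge\sqrt t$ for all $i$ and all large $t$. The strong law then gives $w_i=(\log t)^{\mu_i+o(1)}$. Optimality follows from (13).

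(b) Let $w'=\max_{l\ne i}w_l$. By (13),
$$\frac{\phi_i}{w_i}\le\frac1{w_i+w'}\le\frac{1-\phi_i}{w'}\le\sum_{l\ne i}\frac{\phi_l}{w_l}.$$
Write $w_i(k)$ for the odds at count $k$, and put $\tau_i(n)=\sum_{k<n}1/w_i(k)$. The inequality says that, given $\mathcal F_0$, the process
$$\tau_i(N_i(t))-\sum_{l\ne i}\tau_l(N_l(t))$$
is a supermartingale.

Stop it when $N_i$ reaches $n$ or some other count reaches $n'$. This takes at most $n+rn'$ trials. If $\tau_i(n)>2\sum_{l\ne i}\tau_l(n')$, optional stopping shows that the second alternative has conditional probability at least $1/2$.

Let $M(T)$ be the expected number of non-optimal selections in $T$ trials. When $i$ is optimal, we conclude that
$$\Pr\Big[\tau_i(n)>2\sum_{l\ne i}\tau_l(n')\Big]\le\frac{2M(n+rn')}{n'}.\tag{14}$$

On one probability space, give each estimator $i$ four independent Bernoulli response sequences, with means $s/5$ for $s=1,\dots,4$. Denote the corresponding sums by $\tau_i^s$, and let $\sigma^s=\sum_i\tau_i^s$. For $s\le3$, let environment $(i,s)$ give action $i$ the mean $(s+1)/5$ and all other actions the mean $s/5$.

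Suppose (b) is false. Then there is an $a\ge1$ such that $M(T)\le(\log T)^a$ for large $T$ in all these $3r$ environments.

Put $\chi(n)=\lfloor\exp(n^{1/(2a)})\rfloor$. Apply (14) to the pair $(\chi(n),n)$ in each environment $(i,s)$, and sum over $i$. Outside an event of probability $O(n^{-1/2})$,
$$\sigma^{s+1}(\chi(n))\le2r\,\sigma^s(n)\qquad(s=1,2).\tag{15}$$

In environment $(i,3)$, (14) bounds the probability of $\tau_i^4(n)>2\sum_{l\ne i}\tau_l^3(8^n)$ by $O(n^a8^{-n})$. This event involves at most $n$ responses of action $i$. Changing their mean from $4/5$ to $1/5$ multiplies its probability by at most $4^n$. Hence, outside an event of probability $O(n^a2^{-n})$,
$$\sigma^1(n)\le2r\,\sigma^3(8^n).\tag{16}$$

Let $q=16r^3$. For large $n$ we have $8^{n^q}\le\chi(\chi(n))$. Using (16) at $n^q$, and (15) at $\chi(n)$ and at $n$, gives
$$\sigma^1(n^q)\le8r^3\sigma^1(n)$$
outside an event of probability $O(n^{-1/2})$. Along $n_k=2^{q^k}$, the Borel–Cantelli lemma yields
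$$\sigma^1(n_k)=O\big((8r^3)^k\big)=o(\log n_k)\quad\text{a.s.}\tag{17}$$

Finally, consider environment $(1,1)$ and condition on $\mathcal F_0$. On any path of $T$ trials that avoids action 1, (13) gives
$$1-\phi_1(t)\ge\exp\big(-w_1(0)/w_{\alpha(t)}\big),$$
where $w_{\alpha(t)}$ is the current odds of the selected action. The probability of the path is therefore at least
$$e^{-w_1(0)\sigma^1(T)}\prod_{t\le T}\frac{\phi_{\alpha(t)}(t)}{1-\phi_1(t)}.$$
These products sum to 1 over all such paths. So action 1 is missed in all $T$ trials with conditional probability at least $e^{-w_1(0)\sigma^1(T)}$. By (17), $M(n_k)\ge\frac12\sqrt{n_k}$ for large $k$, a contradiction. ∎

**[Proof of Theorem 4.3]**

Let $d_i(n)$ be the smallest median of the state distribution of estimator $i$ at count $n$. Put $d_i^*=\limsup_nd_i(n)\in\{1,\dots,m\}$. This number depends only on the response sequence of action $i$.

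Suppose an action has the largest current median, possibly tied. With probability at least $2^{-r}$, it draws at least that median while all the others draw at most that median. It is therefore selected with probability at least $2^{-r}/r$. If the automaton is optimal, the optimal action must thus have the strictly largest median from some trial on, almost surely.

Every action is selected infinitely often, because its highest state has a fixed positive probability while it waits. It follows that $d_l^*<d_i^*$ almost surely whenever $i$ is optimal and $l\ne i$.

Give each estimator independent Bernoulli sequences with means $s/(m+2)$, for $s=1,\dots,m+1$. For $s\le m$, consider the environment in which one action has mean $(s+1)/(m+2)$ and all others have mean $s/(m+2)$. Let the optimal action alternate between 1 and 2 as $s$ increases. Optimality in these $m$ environments would give $m+1$ strictly increasing elements of $\{1,\dots,m\}$, which is impossible. ∎

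## 5 Discussion

Theorem 4.3 shows that, with ties resolved by lot, some condition on the environment such as that of [3] is unavoidable. Playoffs remove the condition, and a third state removes the loss of speed. There is no conflict with [10], since all estimators of $\mathcal A_3$ draw in every trial.

An estimator of $\mathcal A_3$ stores how often each response has occurred, which is two integers in the P-model. It can also be written in the form $\lambda(t+1)=T'(\lambda(t),x(t))$ used in [3]. To do so, multiply the countably many weights by factors in $[1,2]$ that make them distinct, so that $\lambda$ determines the stored integers. This changes only the constant in Lemma 4.1. We do not claim that this $T'$ is continuous or that it is a Bayesian update.

The playoff takes internal rounds, although it uses no responses. Estimators $i$ and $l$ differ in a given round with probability at least $1/(2w_i)$. The weight bound in the proof of Theorem 4.1 then shows that, almost surely, the conditional expected number of rounds at trial $t$ is at most $\exp(O((\log\log t)^2))$.

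The guarantees are asymptotic and the constants are large, so $\mathcal A_3$ is not proposed as a practical algorithm. It remains open whether ties by lot permit logarithmic regret when Definition 2.1 is not required.

## 6 Conclusion

We have determined the minimum number of states per estimator for β-type learning automata with playoffs. Two states suffice for optimality in every environment, but cannot give polylogarithmic regret in all of them. Three states give both optimality and the smallest asymptotic regret allowed by the Lai–Robbins and Burnetas–Katehakis bound, without a threshold, a trial counter or shared statistics.
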